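# Minimax Coverage for Conformalized Robust PCA on Rectangular Matrices with Unknown Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage guarantee for conformalized robust principal component analysis (CP-RPCA) loses a term Δ, the error in the estimated calibration weights. For a $d_1\times d_2$ matrix with $d_1\le d_2$, sampled at rate $\rho$, this term can be of order $(\rho d_1)^{-1/2}$ for every weight estimator, however large $d_2$ is. We show that coverage can be controlled far more accurately than the weights can be estimated. Suppose the unknown matrix of observation probabilities has bounded rank and an incoherent column space. We give a polynomial-time calibration procedure for which Δ is replaced, up to logarithmic factors, by
$$
\frac{1}{\rho\sqrt{d_1d_2}}+\frac{1}{\rho^{1/2}d_1^{5/4}d_2^{1/4}} .
$$
The bound is two-sided and holds with high probability for every data matrix and every RPCA solver. No spectral gap is needed. A matching lower bound shows that both terms are necessary. In particular, under dense sampling the parametric rate $(d_1d_2)^{-1/2}$ is attainable if and only if $d_2\lesssim d_1^3$, up to logarithms.

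## 1. Introduction

Robust principal component analysis (RPCA) separates a partially observed matrix into an approximately low-rank signal and sparse gross errors (Candès et al., 2011). Yuan, Wang, Kong and Peng (2026) attach conformal intervals to the output of an arbitrary RPCA solver. Their method, CP-RPCA, discards suspected outliers and reweights the remaining calibration residuals by estimated odds of being missing. Their main theorem states that
$$
1-\alpha-\mathbb E[\Delta]-\mathbb E[\xi]\le \mathbb E[\mathrm{AvgCov}]\le 1-\alpha+2\omega_{\max}+\mathbb E[\Delta]+\mathbb E[\xi]. \tag{1}
$$
Here AvgCov is the fraction of unobserved entries that are covered, ξ is the weight of undetected outliers, and $\omega_{\max}$ is the largest weight. The term Δ is the total variation distance between the estimated and true normalized weights.

The size of Δ is governed by the short side of the matrix. If each column has its own observation probability, only about $\rho d_1$ observations are available to learn it, and more columns do not help. RPCA problems are often very elongated: the video analyzed by Yuan et al. is a $200\times 86{,}400$ matrix. We ask how accurate coverage can be when the observation probabilities are unknown, and how the answer depends on the shape of the matrix.

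### 1.1 Related work

Weighted conformal prediction is due to Tibshirani et al. (2019). Gui, Barber and Ma (2023) brought it to matrix completion and introduced Δ in that setting. They bound $\mathbb E[\Delta]$ by order $\sqrt{\log d_2/d_1}$ for additive logistic missingness and by order $d_1^{-1/4}$ for general low-rank link models. Liang et al. (2024) treat groups of entries. Lunde et al. (2026) prove asymptotic validity for exchangeable arrays with graphon missingness, and Pournaderi (2026) derives limit laws with parametrically estimated weights for i.i.d. data. The effect of trimming on coverage is studied by C. Wang (2026).

A second line of work corrects for weight error. Doubly robust methods replace it by its product with the error of an outcome model; see Yang et al. (2024) for prediction sets and Abadie et al. (2024) for latent factor models. For an arbitrary matrix the second factor need not be small. Y. Wang and Shah (2020) allow arbitrary outcomes under a sparse propensity model, with a bias of the order of the squared propensity error. In our problem even that square is $1/(\rho d_1)$, which does not improve with $d_2$. This is the incidental parameter problem of Neyman and Scott (1948). Higher-order corrections in other models are developed by Robins et al. (2008) and Bonhomme et al. (2024).

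Our construction borrows several known devices:

- holding out rectangles (Owen and Perry, 2009; Abadie et al., 2024);
- principal component regression with noisy covariates (Agarwal et al., 2021);
- estimating a reciprocal by a geometric series with independent factors (Booth, 2007);
- deleting the diagonal of a Gram matrix (Cai et al., 2021; Zhang et al., 2022), where the scale $\rho\sqrt{d_1d_2}$ also appears.

The lower bounds use mixtures in the manner of Robins et al. (2009).

### 1.2 Our contributions

Write
$$
\lambda=\frac1{\rho\sqrt{d_1d_2}},\qquad r=\lambda+\frac{\sqrt\lambda}{d_1}. \tag{2}
$$

- We construct a debiased version of CP-RPCA whose guarantee has $r$, up to logarithms, in place of Δ (Theorem 1). The guarantee concerns the realized coverage, holds at all levels at once, and does not require a consistent RPCA solver.
- We prove that no rule for choosing the threshold does better than $r$, whereas the worst-case value of $\mathbb E[\Delta]$ is at least of order $(\rho d_1)^{-1/2}$ (Theorem 2). The rate $r$ is never more than twice the square of this floor. For sufficiently elongated matrices it is smaller than any given power of it.
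- We show that the result applies to both heterogeneous missingness models used by Yuan et al., and that its incoherence condition cannot be removed.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses limitations. All proofs are in the Appendix.

**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_{2,\infty}$ for the spectral norm, Frobenius norm and largest row norm. The entrywise product is $A\circ B$, a submatrix is $A_{IJ}$, and $[A]_k$ is a rank-$k$ truncated SVD. The diagonal part of a square matrix is $\mathcal D(A)$, and $\mathcal H(A)=A-\mathcal D(A)$.

Unless stated otherwise, constants depend only on the parameter $\kappa$ below. An event is *overwhelming* if, for every $D$, it fails with probability at most $C_Dd_2^{-D}$. We write $V\prec b$ if, for every $D$, there is a constant $C$ with $\mathbb P(|V|>Cb\log^Cd_2)\le Cd_2^{-D}$.

## 2. Debiased conformalized RPCA

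### 2.1 Problem setup

Let $Y=X+S^*\in\mathbb R^{d_1\times d_2}$ with $3\le d_1\le d_2$. The matrix $X$ is fixed and arbitrary. Entry $(i,j)$ of $Y$ is observed when $Z_{ij}=1$, where the $Z_{ij}\sim\mathrm{Bern}(p_{ij})$ are independent. The corruption $S^*$ may be fixed or random, and is independent of $Z$ and of the randomness of the procedure. With $\mathcal T=\{(i,j):Z_{ij}=0\}$, set
$$
\mathrm{AvgCov}=\frac1{|\mathcal T|}\sum_{(i,j)\in\mathcal T}\mathbf 1\{X_{ij}\in\widehat C(i,j)\},
$$
and set it to one if $\mathcal T$ is empty.

Let $\kappa\ge2$ and $0<\rho\le1-1/\kappa$. The class $\mathcal P(k,\rho,\kappa)$ consists of the matrices $P=[p_{ij}]$ such that
$$
\rho/\kappa\le p_{ij}\le\rho,\qquad \|U\|_{2,\infty}^2\le k/d_1, \tag{3}
$$
where $U$ is an orthonormal basis of the column space of $P$. The second condition implies $\operatorname{rank}P\le k$. In the usual terminology, $k$ bounds the rank times the incoherence parameter. The nonzero singular values of $P$ may be arbitrarily small. The procedure knows $(k,\rho,\kappa)$ but not $P$.

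### 2.2 Two-stage RPCA with debiased calibration

In the first stage, fair coins divide the rows into two halves and the columns into two halves, giving four rectangles. For each rectangle, any algorithm may use the observations outside it to produce three objects for every entry inside it:

- an estimate $\widehat X_{ij}$;
- a scale $\widehat\sigma_{ij}>0$;
- a trimming rule $K_{ij}:\mathbb R\to\{0,1\}$.

An entry is *retained* if $K_{ij}(Y_{ij})=1$. Define
$$
\widehat R_{ij}=\frac{|Y_{ij}-\widehat X_{ij}|}{\widehat\sigma_{ij}},\qquad f_{ij}(t)=K_{ij}(Y_{ij})\mathbf 1\{\widehat R_{ij}\le t\},\qquad H(t)=\sum_{(i,j)\in\mathcal T}f_{ij}(t).
$$

The second stage estimates $H$. Put $M=P/\rho$, $z=Z/\rho$, and
$$
L=\lceil2\kappa\log d_2\rceil,\quad G=2L+2,\quad \tau=2\sqrt{Gk/d_1},\quad W(x_1,\dots,x_L)=\sum_{l=0}^L\prod_{g=1}^l(1-x_g).
$$
Using fresh independent uniform labels, divide each row half into $G$ groups and each column half into two parts. A *block* is a product $I\times J$ of a row group and a column half. For a given block, $J_1,J_2$ are the parts of $J$, $J'$ is the other column half, and $I_0,\dots,I_{2L}$ are the other groups in the row half containing $I$.

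**Algorithm 1 (debiased CP-RPCA).** Carry out Steps 1–4 for every block.

1. *Row prediction.* For $g=0,\dots,2L$, fix a group $I^\dagger$ different from $I$ and $I_g$, and set
$$
\Sigma=z_{I^\dagger J'}z_{I^\dagger J'}^\top+\frac{d_2}{\rho}\mathrm{Id},\qquad Q=z_{I^\dagger J'}^\top\Sigma^{-1/2},\qquad T=[z_{I_gJ'}Q]_k .
$$
For $i\in I$, let row $i$ of $\Gamma_g$ minimize $\|z_{iJ'}Q-\gamma^\top T\|_2$ subject to $\|\gamma\|_2\le\tau$ and $\|\gamma\|_\infty\le\tau^2$.

2. *Reciprocals.* Let $x_g$ be $\Gamma_gz_{I_gJ}$ with entries clipped to $[1/(2\kappa),3/2]$. Entrywise, set $w=W(x_1,\dots,x_L)$ and $w'=W(x_{L+1},\dots,x_{2L})$.

3. *Trace correction.* With $f=f(t)_{IJ}$, set
$$
\bar z=\Gamma_0z_{I_0J},\qquad \widehat A=f\circ w\circ w'\circ z_{IJ},\qquad \widehat E=z_{IJ}-\bar z .
$$
For $h=1,2$, let $\widehat A_h,\widehat E_h$ be the restrictions to the columns $J_h$, and compute
$$
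\Sigma_h=\widehat A_{3-h}\widehat A_{3-h}^\top+(1+\|\widehat A_{3-h}\|_{2,\infty}^2)\mathrm{Id},\qquad \Phi_h=\mathcal D(\Sigma_h^{-1})^{-1}\Sigma_h^{-1},
$$
$$
\widehat B_h=\mathcal H(\widehat A_h\widehat E_h^\top),\qquad \widehat b_h=\operatorname{tr}\{(\mathrm{Id}-\Phi_h)\widehat B_h\}+\operatorname{tr}[\Phi_h\widehat B_h]_k .
$$

4. *Block estimate.* Set
$$
\widehat H_{IJ}(t)=\langle f\circ z_{IJ},w+w'\rangle-\langle\widehat A,\bar z\rangle-\widehat b_1-\widehat b_2-\langle f,Z_{IJ}\rangle .
$$

5. *Output.* Let $\widehat H$ be the sum over all blocks, and let $\widehat q=\inf\{t\ge0:\widehat H(t)\ge(1-\alpha)\widehat H(\infty)\}$. Return $\widehat C(i,j)=\widehat X_{ij}\pm\widehat q\,\widehat\sigma_{ij}$.

Only observed values of $f$ are used, and $\widehat H$ changes only at observed scores. The second stage therefore consists of polynomially many matrix decompositions and convex least-squares problems.

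**Remark 1.** Step 1 learns linear relations among the rows of $P$, a task that benefits from a large number of columns. The predictions $x_g$ are still noisy. However, $W$ is affine in each argument and the $x_g$ are conditionally independent, so this noise causes almost no bias. The remaining bias is an inner product between an arbitrary matrix and a small residual of rank at most $k$. Step 3 treats it as the trace of a rank-$k$ matrix and recovers it from off-diagonal entries, which can be estimated without bias.

## 3. Theoretical results

### 3.1 Estimating the unobserved score distribution

**Assumption 1.** $P\in\mathcal P(k,\rho,\kappa)$ and $\rho d_1\ge k\log^3d_2$.

The following estimate takes the place of weighted exchangeability.

**Lemma 1.** *Under Assumption 1,* $\ \sup_t|\widehat H(t)-H(t)|\prec k^{3/2}r\,d_1d_2$.

### 3.2 Theoretical guarantee

Let $\mathcal T'\subseteq\mathcal T$ be the unobserved entries that would be retained, and let $\pi=|\mathcal T'|/|\mathcal T|$. From now on, ξ denotes the fraction of $\mathcal T'$ that is corrupted. The term ξ in (1) is its weighted calibration-sample counterpart. With the clean scores $R_{ij}=|X_{ij}-\widehat X_{ij}|/\widehat\sigma_{ij}$, define
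$$
F(t)=\frac1{|\mathcal T|}\sum_{(i,j)\in\mathcal T}\mathbf 1\{R_{ij}\le t\},\qquad \Xi=\sup_t\Big|F(t)-\frac{H(t)}{|\mathcal T'|}\Big| .
$$
The quantity Ξ measures the effect of corruption and trimming. It vanishes when both are absent, and it always satisfies $\Xi\le\xi+1-\pi$. If $\mathcal T'$ is empty, we set $\xi=\pi=0$ and the bounds in Theorem 1 are vacuous.

**Assumption 2.** The scores $\widehat R_{ij}$, $(i,j)\in\mathcal T'$, are almost surely distinct.

**Theorem 1.** *There is a constant $C=C(\kappa)$ for which the following holds with $\varepsilon=Ck^{3/2}r\log^Cd_2$. Under Assumption 1, with probability at least $1-d_2^{-10}$ and simultaneously for all $\alpha\in(0,1)$,*
$$
\mathrm{AvgCov}\ge1-\alpha-\Xi-\varepsilon/\pi .
$$
*If Assumption 2 also holds, then on the same event*
$$
\mathrm{AvgCov}\le1-\alpha+\Xi+\varepsilon/\pi .
$$

The proof of Lemma 1 in Yuan et al. models trimming as independent thinning with a common probability. Under that hypothesis, which is case (a) below, we obtain a direct counterpart of (1).

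**Corollary 1.** *Suppose Assumptions 1 and 2 hold, together with one of the following.*

*(a) In each rectangle, given $Z$ and the first-stage output for that rectangle, the retention indicators are i.i.d. $\mathrm{Bern}(\pi_0)$, for a fixed $\pi_0\ge1/2$.*

*(b) Entries are corrupted independently with probability $\beta\le1/2$, by arbitrary fixed nonzero amounts, and no clean entry is trimmed.*

*Then, after enlarging $C$, we have $\mathbb E|\mathrm{AvgCov}-(1-\alpha)|\le\mathbb E[\xi]+\varepsilon$. In particular,*
$$
1-\alpha-\varepsilon-\mathbb E[\xi]\le\mathbb E[\mathrm{AvgCov}]\le1-\alpha+\varepsilon+\mathbb E[\xi].
$$

The next corollary covers the two heterogeneous designs of Yuan et al.

**Corollary 2.** *Consider either of the following models:*

*(a) $p_{ij}=a_ib_j$ with $a_i,b_j\in[0.3,0.9]$;*

*(b) $\log\{p_{ij}/(1-p_{ij})\}=\langle a_i,b_j\rangle$, with $a_i$ i.i.d. uniform on $[0,1]^{k^*}$, $b_j\in[-1/2,1/2]^{k^*}$, and $k^*$ fixed.*

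*There is a constant $C$, depending only on the model, such that the following holds when $d_1\ge C\log^Cd_2$. For suitable inputs $(k,\rho,\kappa)$, the conclusions of Theorem 1 hold with probability at least $1-2d_2^{-10}$ and*
$$
\varepsilon=C\{(d_1d_2)^{-1/2}+d_1^{-5/4}d_2^{-1/4}\}\log^Cd_2 .
$$

**Remark 2.** Some restriction on trimming is needed to pass from Ξ to ξ. If nothing is corrupted and the largest tenth of the scores is trimmed, then $\xi=0$ but the coverage is about $0.9(1-\alpha)$. See also C. Wang (2026).

### 3.3 Minimax optimality

For the lower bounds we take $S^*=0$, no trimming, $\widehat X=0$ and $\widehat\sigma=1$. Then $\Xi=0$ and $\pi=1$.

**Theorem 2.** *Fix $\alpha,q\in(0,1)$. There are constants $c,C_0>0$, depending only on $\alpha$ and $q$, such that the following hold whenever $k\ge3$ and $\rho d_1\ge C_0$.*

*(i) For every possibly randomized threshold $\widehat q$ computed from the observed data,*
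$$
\sup_{P\in\mathcal P(k,\rho,\kappa)}\ \sup_X\ \mathbb E|\mathrm{AvgCov}-(1-\alpha)|\ge c\,r,
$$
*where $X$ ranges over matrices with distinct entries in $(0,2)$.*

*(ii) If the second condition in (3) is replaced by $\operatorname{rank}P\le2$, the same supremum is at least $c/d_1$.*

*(iii) For the original CP-RPCA with training proportion $q$ and any estimator of $P$,*
$$
\sup_{P\in\mathcal P(k,\rho,\kappa)}\ \sup_X\ \mathbb E[\Delta]\ge c(\rho d_1)^{-1/2}.
$$

Under Assumption 1 with bounded $k\ge3$, Theorems 1 and 2 identify $r$ as the minimax coverage error, up to logarithms. For constant $\rho$ and $d_2=d_1^a$, the orders are as follows.

| Shape | Floor on $\mathbb E[\Delta]$ in (1) | Minimax coverage error |
|---|---|---|
| $1\le a\le3$ | $d_1^{-1/2}$ | $d_1^{-(1+a)/2}=(d_1d_2)^{-1/2}$ |
| $a>3$ | $d_1^{-1/2}$ | $d_1^{-(5+a)/4}\gg(d_1d_2)^{-1/2}$ |

**Remark 3.** The absolute value in (i) must be inside the expectation. Choosing $\widehat q=\infty$ with probability $1-\alpha$, and $\widehat q=0$ otherwise, gives nominal expected coverage without looking at the data.

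## 4. Discussions

Accurate coverage does not require accurate weights. Under incoherent low-rank missingness, additional columns keep improving coverage after they have stopped improving the estimate of $P$.

The improvement has costs. Inequality (1) is stated for arbitrary $P$, whereas our bound needs (3); Theorem 2(ii) shows that low rank alone would not suffice. We hold out rectangles rather than scattered entries, so the solver is run four times and must impute a missing block. The corruption term is not improved. Finally, we have not optimized the logarithms or the factor $k^{3/2}$, and we make no claim about numerical performance at moderate sizes. Whether the rate $r$ is attainable with entrywise splitting remains open.

## Appendix A. Proofs

Throughout, $m=d_1$, $n=d_2$ and $\Lambda=\sqrt{mn}/\rho$. Thus $m/\rho\le\Lambda$ and $mnr=\Lambda+\sqrt{n\Lambda/m}$. The matrix $N=z-M$ has independent centered entries, each bounded by $1/\rho$ and with variance at most $1/\rho$. The relation $\prec$ is preserved under unions of polynomially many bounds with common constants, and $L,G\prec1$.

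### A.1 Concentration bounds

We use Hoeffding's inequality and two results of Tropp (2012).

*Bernstein.* Let $V_j$ be independent centered matrices with at most $n$ rows and $n$ columns. If $\|V_j\|\le b$, and both $\|\sum\mathbb EV_jV_j^\top\|$ and $\|\sum\mathbb EV_j^\top V_j\|$ are at most $v$, then
$$
\mathbb P\Big(\Big\|\sum V_j\Big\|\ge t\Big)\le2n\exp\{-t^2/(2v+2bt/3)\}.
$$

*Chernoff.* Let $V_j$ be independent positive semidefinite matrices of order at most $n$. If $\|V_j\|\le b$ and $\sum\mathbb EV_j=\mu\,\mathrm{Id}$, then $\sum V_j\succeq(\mu/2)\mathrm{Id}$ with probability at least $1-ne^{-\mu/(8b)}$.

Sometimes a summand is bounded by a fixed power of $n$ but only satisfies $\|V_j\|\prec b_j$, with $b_j\ge1$. We then truncate it at $Cb_j\log^Cn$ and recenter. This does not increase the second moments, and it shifts the mean by an arbitrarily small power of $n$. The Bernstein and Hoeffding bounds therefore remain valid in the sense of $\prec$.

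**Lemma 2.** *Suppose $\rho m\ge1$. Let $N^\circ$ be a submatrix of $N$ with $m'$ rows. Let $N'=a'\circ N^\circ$ and $N''=a''\circ N^\circ$, where $a',a''$ are fixed and have entries bounded by a constant. For fixed matrices $B,Q,\Psi$:*

*(a) $\langle B,N'\rangle\prec\|B\|_F/\rho$.*

*(b) If $Q$ has $s\le n$ columns and $\|Q\|\le1$, then $\|N'Q\|\prec\sqrt{(m'+s)/\rho}+\|Q\|_{2,\infty}/\rho$. In particular, $\|N'\|\prec\sqrt{n/\rho}$, and $\|N'Q\|\prec\sqrt{m/\rho}$ when $s\le m$.*

*(c) $\|\mathcal H(N'N''^\top)\|\prec\Lambda$. If $\mathcal D(\Psi)=0$ and $\|\Psi\|\le3$, then $\operatorname{tr}(\Psi N'N''^\top)\prec\Lambda$.*

*Proof.* Part (a) is Hoeffding's inequality. For (b), apply Bernstein's inequality to $\sum_{i,j}N'_{ij}e_iQ_{j,*}$. The two variance terms are at most $Cs/\rho$ and $Cm'/\rho$.

For (c), let $x_j,y_j$ be the $j$th columns of $N',N''$. By (b), $\|x_j\|\|y_j\|\prec m/\rho\le\Lambda$. The matrices $V_j=\mathcal H(x_jy_j^\top)$ are independent and centered. The $(i,i')$ entry of $\mathbb EV_jV_j^\top$ is $\sum_{l\ne i,i'}\mathbb E[x_{ij}x_{i'j}y_{lj}^2]$. It vanishes for $i\ne i'$ and is at most $Cm/\rho^2$ otherwise. The same holds for $\mathbb EV_j^\top V_j$, so Bernstein's inequality applies with $v=C\Lambda^2$.

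Similarly, the scalars $y_j^\top\Psi x_j$ are independent and centered, with variance at most $C\|\Psi\|_F^2/\rho^2\le Cm/\rho^2$. Bernstein's inequality gives the last claim. ∎

**Lemma 3.** *Let at most $n$ fixed vectors $a_j$, of dimension at most $n$, satisfy $\|a_j\|^2\le b$. Divide their indices into sets $J,J'$ by fair coins. With overwhelming probability,*
$$
\sum_{j\in J}a_ja_j^\top\preceq3\sum_{j\in J'}a_ja_j^\top+b\log^2n\ \mathrm{Id}.
$$

*Proof.* Let $B=\sum_ja_ja_j^\top+b\log^2n\,\mathrm{Id}$, and let $s_j=1$ on $J$ and $s_j=-1$ on $J'$. For the summands $s_jB^{-1/2}a_ja_j^\top B^{-1/2}$, both the norm bound and the variance bound are at most $1/\log^2n$. Bernstein's inequality gives $\sum_js_ja_ja_j^\top\preceq B/2$ with overwhelming probability. Rearranging proves the claim. ∎

### A.2 Proof of Lemma 1

We first analyze Step 1 of the algorithm. Fix a block and put $E^{(g)}=M_{IJ}-\Gamma_gM_{I_gJ}$. Its rows are combinations of rows of $M$ restricted to $J$, so its rank is at most $k$.

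**Lemma 4.** *Under Assumption 1,*
$$
\|E^{(g)}\|_F^2\prec k\Lambda,\qquad \|E^{(g)}\|_{2,\infty}^2\prec k\Lambda/m+\rho^{-2}.
$$

*Proof.* **Representing one row by others.** Each row belongs to a given group $I'$ with probability $1/(2G)$, and $m/(Gk)\ge c\log^2n$. By Chernoff's inequality, it is overwhelming that $U_{I'}^\top U_{I'}\succeq\mathrm{Id}/(4G)$ for every group. On this event, for $x\in\mathbb R^m$, the vector $\beta_{I'}(x)=U_{I'}(U_{I'}^\top U_{I'})^{-1}U^\top x$ satisfies
$$
\beta_{I'}(x)^\top M_{I',*}=x^\top M,\qquad \|\beta_{I'}(x)\|\le2\sqrt G\,\|U^\top x\|. \tag{4}
$$
By (3), the vector $\gamma_i^*=\beta_{I_g}(e_i)$ has norm at most $\tau$ and entries at most $4Gk/m=\tau^2$ in absolute value. It is therefore feasible in Step 1.

**Error after multiplication by $Q$.** Use the subscripts $g$ and $\dagger$ for the submatrices on $I_g\times J'$ and $I^\dagger\times J'$. Let $\gamma_i$ be row $i$ of $\Gamma_g$, and set
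$$
u_i^\top=M_{iJ'}-\gamma_i^\top M_g=(\gamma_i^*-\gamma_i)^\top M_g,\qquad \delta_i=\|Q^\top u_i\|.
$$
We have $\|Q\|\le1$. The columns of $z_\dagger$ have norm $\prec\sqrt{m/\rho}$ and $\Sigma\succeq(n/\rho)\mathrm{Id}$, so $\|Q\|_{2,\infty}\prec\sqrt{m/n}$. Since $M_gQ$ has rank at most $k$ and $Q$ is independent of $N_g$,
$$
\|T-M_gQ\|\le2\|N_gQ\|\prec\sqrt{m/\rho}.
$$

Let $\widehat V$ be an orthonormal basis of the row space of $T$. The vector $\gamma_i^\top T$ is the projection of $z_{iJ'}Q$ onto a convex subset of that space, and this subset contains $\gamma_i^{*\top}T$. Projections are nonexpansive, so
$$
\|(\gamma_i-\gamma_i^*)^\top T\|\le\|N_{iJ'}Q\widehat V\|+\tau\|T-M_gQ\|.
$$
Hence $\delta_i\le\|N_{iJ'}Q\widehat V\|+3\tau\|T-M_gQ\|$. The matrix $Q\widehat V$ has at most $k$ columns and is independent of $N_{IJ'}$. Lemma 2(b) and the inequality $\|N_{IJ'}Q\widehat V\|_F^2\le k\|N_{IJ'}Q\|^2$ give
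$$
\delta_i\prec\sqrt{k/\rho}+\sqrt{m/n}\,/\rho,\qquad \sum_{i\in I}\delta_i^2\prec km/\rho. \tag{5}
$$

**Removing $Q$.** Extend $\gamma_i$ by zeros and let $x=e_i-\gamma_i$, so that $\|U^\top x\|\le2\tau$. By (4), $u_i=M_\dagger^\top\beta$ with $\|\beta\|\prec\sqrt{k/m}$. Since $z_\dagger=\Sigma^{1/2}Q^\top$,
$$
\|u_i\|^2=\beta^\top\Sigma^{1/2}Q^\top u_i-\beta^\top N_\dagger u_i .
$$
For the first term,
$$
\|\Sigma^{1/2}\beta\|\le\|u_i\|+a,\qquad a=\|\beta\|\big(\|N_\dagger\|+\sqrt{n/\rho}\big)\prec\sqrt{kn/(m\rho)}.
$$
For the second, let $V$ be an orthonormal basis of the row space of $M_\dagger$. Then $|\beta^\top N_\dagger u_i|\le b\|u_i\|$, where $b=\|\beta\|\|N_\dagger V\|\prec\sqrt{k/\rho}$. Consequently,
$$
\|u_i\|^2\le(\delta_i+b)^2+2a\delta_i .
$$
Substitute (5), using $\sqrt k\,\rho^{-3/2}\le k/\rho+\rho^{-2}$ for each row and Cauchy–Schwarz for the sum. This gives
$$
\|u_i\|^2\prec k\Lambda/m+\rho^{-2},\qquad \sum_i\|u_i\|^2\prec k\Lambda .
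$$

**Passing from $J'$ to $J$.** Apply Lemma 3 to the vectors $U^\top M_{*,j}$ with $b=m$, and evaluate the resulting quadratic forms at $U^\top x$. We obtain $\|E^{(g)}_{i,*}\|^2\le3\|u_i\|^2+4\tau^2m\log^2n$. The last term is $\prec k\le k\Lambda/m$, which completes the proof. ∎

*Proof of Lemma 1.* Fix a block. Let $\mathcal F$ be generated by the row labels, the column halves, $S^*$, the mask outside the rectangle containing the block, and the solver's randomness for that rectangle. The matrices $\Gamma_g$ and $f(t)_{IJ}$ are $\mathcal F$-measurable. Given $\mathcal F$, the mask inside the rectangle and the division $J=J_1\cup J_2$ retain their original independent laws.

As $t$ varies, $f(t)_{IJ}$ takes at most $mn+1$ values, and there are $4G$ blocks. It therefore suffices to treat one block and one $\mathcal F$-measurable matrix $f$ with entries in $[0,1]$.

From now on, $M$ and $N$ without subscripts refer to $I\times J$. Put $\eta^{(g)}=\Gamma_gN_{I_gJ}$, so that $\Gamma_gz_{I_gJ}=M-E^{(g)}+\eta^{(g)}$. Write
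$$
E=E^{(0)},\quad \eta=\eta^{(0)},\quad A=f\circ w\circ w'\circ M,\quad N_A=f\circ w\circ w'\circ N .
$$
The entrywise identity $1=M(w+w')-M^2ww'+(1-Mw)(1-Mw')$ yields
$$
\widehat H_{IJ}-\sum_{I\times J}f_{ij}(1-Z_{ij})=-\mathcal E_1+\mathcal E_2-\mathcal E_3,
$$
where
$$
\begin{aligned}
\mathcal E_1&=\sum_{I\times J} f_{ij}(1-M_{ij}w_{ij})(1-M_{ij}w'_{ij}),\\
\mathcal E_2&=\langle f\circ(w+w'),N\rangle-\langle N_A,\bar z\rangle-\langle A,\eta\rangle,\\
\mathcal E_3&=\widehat b_1+\widehat b_2-\langle A,E\rangle .
\end{aligned}
$$

**The term $\mathcal E_1$.** On $[1/(2\kappa),3/2]^L$, each factor satisfies $|1-x_g|\le1-1/(2\kappa)$. Thus $W$ and all its first partial derivatives are bounded by $2\kappa$. For $y\in[1/\kappa,1]$, we also have $1-yW(y,\dots,y)=(1-y)^{L+1}\le n^{-2}$. Hence
$$
|1-yW(x_1,\dots,x_L)|\le2\kappa\sum_g|x_g-y|+n^{-2}. \tag{6}
$$

Given $\mathcal F$, each $\eta^{(g)}_{ij}$ is a sum of independent centered terms. Its variance, and the size of each term, are at most $\tau^2/\rho\le C/\log^2n$. Bernstein's inequality gives
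$$
\eta^{(g)}_{ij}\prec\sqrt{k/(\rho m)},\qquad \mathbb P\big(|\eta^{(g)}_{ij}|>1/(2\kappa)\mid\mathcal F\big)\le Ce^{-c\log^2n}. \tag{7}
$$
Clipping is 1-Lipschitz, and it leaves $M_{ij}+\eta^{(g)}_{ij}$ unchanged outside the event in (7). By Cauchy–Schwarz,
$$
|\mathbb E[(x_g)_{ij}\mid\mathcal F]-M_{ij}|\le|E^{(g)}_{ij}|+Cn^{-2}.
$$
The $x_g$ use disjoint row groups, so they are independent given $\mathcal F$. Since $W$ is affine in each argument, conditional expectations pass inside $W$, and $w$ is conditionally independent of $w'$. Applying (6) to the conditional means and using Lemma 4,
$$
|\mathbb E[\mathcal E_1\mid\mathcal F]|\le CL\sum_g\|E^{(g)}\|_F^2+C\prec k\Lambda .
$$

Given $\mathcal F$, different columns contribute independently to $\mathcal E_1$. The contribution of column $j$ is at most $Cm$ in absolute value. By (6) and (7), it is also $\prec b_j$, where $b_j=\sum_g\|E^{(g)}_{*,j}\|^2+k/\rho$. Hoeffding's inequality, after truncation, gives
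$$
\mathcal E_1-\mathbb E[\mathcal E_1\mid\mathcal F]\prec\Big(\sum_jb_j^2\Big)^{1/2}\le\sum_g\|E^{(g)}\|_F^2+k\sqrt n/\rho\prec k\Lambda .
$$
Thus $\mathcal E_1\prec k\Lambda$.

**The term $\mathcal E_2$.** Condition also on $w,w'$. Then $A$ is fixed with entries bounded by $4\kappa^2$, while $N$ and $N_{I_0J}$ remain independent with their original laws. We have $\|\Gamma_0\|\le\sqrt m\,\tau\prec\sqrt k$. Together with (7), this gives
$$
\|\bar z\|_F\prec\sqrt{kmn},\qquad \|E-\eta\|_F=\|M-\bar z\|_F\prec\sqrt{kmn}. \tag{8}
$$
Apply Lemma 2(a) to each of the three terms of $\mathcal E_2$. For the second, condition on $\bar z$. For the third, write $\langle A,\eta\rangle=\langle\Gamma_0^\top A,N_{I_0J}\rangle$. We obtain $\mathcal E_2\prec\sqrt k\,\Lambda$.

**The term $\mathcal E_3$.** By symmetry it suffices to treat $h=1$. Write $\Phi=\Phi_1$ and $s=1+\|\widehat A_2\|_{2,\infty}^2\prec n/\rho$. Because $(\Sigma_1^{-1})_{ii}\ge1/(\Sigma_1)_{ii}\ge1/(2s)$,
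$$
\mathcal D(\Phi)=\mathrm{Id},\qquad\|\Phi\|\le2,\qquad\|\Phi\widehat A_2\|\le2s\sup_{\sigma\ge0}\frac{\sigma}{\sigma^2+s}=\sqrt s .
$$
Lemma 2(b) gives $\|\widehat A_2-A_2\|\prec\sqrt{n/\rho}$, and so $\|\Phi A_2\|\prec\sqrt{n/\rho}$. The matrix $A$ does not depend on the division of $J$. Lemma 3, applied to its columns, gives
$$
\|\Phi A_1\|^2\le3\|\Phi A_2\|^2+Cm\log^2n\prec n/\rho. \tag{9}
$$

Now condition also on the division of $J$ and on the mask in the columns $J_2$. This fixes Φ. Restrict $A,E,N,N_A,\eta$ to the columns $J_1$ without changing notation, and write $N_0=N_{I_0J_1}$. We must compare $\widehat b_1$ with $\operatorname{tr}B$, where $B=AE^\top$. Since $\widehat A_1=A+N_A$ and $\widehat E_1=E+N-\eta$,
$$
\widehat B_1-B=-\mathcal D(B)+\mathcal H\big(AN^\top-A\eta^\top+N_AE^\top-N_A\eta^\top+N_AN^\top\big). \tag{10}
$$
Let $\Psi=\mathrm{Id}-\Phi$. The matrix $\Phi B$ has rank at most $k$. Hence $[\Phi\widehat B_1]_k-\Phi B$ has rank at most $2k$ and norm at most $2\|\Phi(\widehat B_1-B)\|$. It follows that
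$$
|\widehat b_1-\operatorname{tr}B|\le|\operatorname{tr}\{\Psi(\widehat B_1-B)\}|+4k\|\Phi(\widehat B_1-B)\|. \tag{11}
$$

Since Ψ has zero diagonal, the trace on the right equals
$$
\langle\Psi A,N\rangle-\langle\Gamma_0^\top\Psi A,N_0\rangle+\langle\Psi^\top(E-\eta),N_A\rangle+\operatorname{tr}(\Psi N_AN^\top).
$$
This is $\prec\sqrt k\,\Lambda$ by (8) and Lemma 2(a),(c), conditioning on $\eta$ for the third term.

For the norm in (11), we bound the terms of (10) in turn, using $\|\Phi\|\le2$ and $\|\mathcal H(\cdot)\|\le2\|\cdot\|$.

- By Lemma 4, $\|\mathcal D(B)\|\le C\sqrt n\,\|E\|_{2,\infty}\prec\sqrt{kn\Lambda/m}+\Lambda$.
- Let $V_A$ be an orthonormal basis of the row space of $A$. It has at most $m$ columns. By (9) and Lemma 2(b), $\|\Phi AN^\top\|\le\|\Phi A\|\|NV_A\|\prec\Lambda$. Likewise, $\|\Phi A\eta^\top\|\le\|\Phi A\|\|N_0V_A\|\|\Gamma_0\|\prec\sqrt k\,\Lambda$.
- The diagonal entries of $AN^\top$ and $A\eta^\top$, which $\mathcal H$ removes, are $\prec\sqrt n/\rho\le\Lambda$ by Lemma 2(a).
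- Since $E$ is fixed and has rank at most $k$, Lemmas 2(b) and 4 give $\|N_AE^\top\|\prec\sqrt{m/\rho}\,\sqrt{k\Lambda}\le\sqrt k\,\Lambda$.
- By Lemma 2(c), $\|\mathcal H(N_AN^\top)\|\prec\Lambda$. Applied to the rows $I\cup I_0$, the same result bounds the off-diagonal block $N_AN_0^\top$. Hence $\|N_A\eta^\top\|\prec\sqrt k\,\Lambda$.

Therefore $\mathcal E_3\prec k^{3/2}(\Lambda+\sqrt{n\Lambda/m})=k^{3/2}mnr$. This also dominates the bounds for $\mathcal E_1$ and $\mathcal E_2$. ∎

### A.3 Proof of Theorem 1

Since $r\ge1/n$, the claim is trivial for bounded $n$ once $C$ is large. Let $\delta=\sup_t|\widehat H(t)-H(t)|$, and note that $H(\infty)=|\mathcal T'|$.

Suppose $\delta<|\mathcal T'|$. Then $\widehat H(\infty)>0$. As $\widehat H$ is a right-continuous step function, the infimum defining $\widehat q$ is attained, and
$$
H(\widehat q)\ge(1-\alpha)|\mathcal T'|-2\delta .
$$
For every $t<\widehat q$ we have $H(t)\le(1-\alpha)|\mathcal T'|+2\delta$. Under Assumption 2 the jumps of $H$ have size one, so
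$$
H(\widehat q)\le(1-\alpha)|\mathcal T'|+2\delta+1 .
$$
Both inequalities are trivial if $\delta\ge|\mathcal T'|$.

Now $\mathrm{AvgCov}=F(\widehat q)$ is within Ξ of $H(\widehat q)/|\mathcal T'|$. Because $p_{ij}\le1-1/\kappa$, it is overwhelming that $|\mathcal T|\ge mn/(2\kappa)$. Lemma 1 then gives $(2\delta+1)/|\mathcal T'|\le\varepsilon/\pi$ with probability at least $1-n^{-10}$. This event does not depend on α. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $K^\circ_{ij}$ indicate retention in case (a). In case (b), let it indicate absence of corruption and put $\pi_0=1-\beta$. In each rectangle, given $Z$ and the first-stage output there, the $R_{ij}$ are fixed and the $K^\circ_{ij}$ are i.i.d. $\mathrm{Bern}(\pi_0)$. Hoeffding's inequality, a union bound over thresholds, and summation over the four rectangles give
$$
\sup_t\Big|\sum_{\mathcal T}(K^\circ_{ij}-\pi_0)\mathbf 1\{R_{ij}\le t\}\Big|\prec\sqrt{mn}.
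$$
Let $F^\circ$ be the empirical distribution function of the $R_{ij}$ on $\mathcal T^\circ=\{(i,j)\in\mathcal T:K^\circ_{ij}=1\}$. It follows that $\sup_t|F^\circ-F|\prec(mn)^{-1/2}\le r$, and that $|\mathcal T^\circ|\ge|\mathcal T|/4$ with overwhelming probability.

In case (a), $\mathcal T'=\mathcal T^\circ$, and $\widehat R=R$ except on a fraction at most ξ of this set. In case (b), $\mathcal T^\circ$ is a fraction $1-\xi$ of $\mathcal T'$, and $\widehat R=R$ on it. In both cases $\Xi\le\xi+\sup_t|F^\circ-F|$, and $\pi\ge1/4$ with overwhelming probability. Take expectations in Theorem 1. The exceptional events contribute $O(n^{-10})$. ∎

*Corollary 2.* Model (a) belongs to $\mathcal P(9,0.81,9)$.

In model (b), the logistic function is analytic near $[-k^*/2,k^*/2]$. It is therefore approximated on that interval, within $n^{-20}$, by a polynomial of degree $D=O(\log n)$. Let $\widetilde P$ be the resulting matrix. Its entries are bounded away from zero and one. Masks drawn from $P$ and $\widetilde P$ can be coupled to agree with probability at least $1-n^{-18}$.

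Let $\phi(a)$ be the vector of orthonormal tensor Legendre polynomials on $[0,1]^{k^*}$ of degree at most $D$ in each variable. Then $\|\phi(a)\|^2\le k_0:=(D+1)^{2k^*}$. The columns of $\widetilde P$ lie in the column space of the matrix with rows $\phi(a_i)^\top$. By Chernoff's inequality, $\sum_i\phi(a_i)\phi(a_i)^\top\succeq(m/2)\mathrm{Id}$ with overwhelming probability. On that event $\widetilde P$ satisfies (3) with $k=2k_0$ and constant $\rho,\kappa$. Apply Theorem 1 to $\widetilde P$ and use the coupling. ∎

### A.5 Proof of Theorem 2

**Reduction to testing.** We use priors on $P$ and on numbers $\theta_{ij}\in[0,1]$. Given these, the $X_{ij}$ are independent of each other and of $Z$. Each is uniform on $(0,1)$, called *low*, with probability $\theta_{ij}$. Otherwise it is uniform on $(1,2)$, called *high*. The informative part of an observation is thus one of three outcomes: low, high or missing. Put
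$$
V=\sum_{i,j}(1-Z_{ij})(\theta_{ij}-1/2).
$$
Suppose two priors give data laws within total variation distance $1/10$. Suppose also that, under each prior, with probability at least $9/10$ the matrix $P$ is admissible, $\mathcal T\neq\varnothing$, and
$$
V\le0\ \text{ (first prior)},\qquad V\ge\gamma mn\ \text{ (second prior)}, \tag{12}
$$
where $0<\gamma\le1$. We claim that the worst-case risk is at least $\alpha_0\gamma/12$, where $\alpha_0=\min(\alpha,1-\alpha)$.

Let $F_0$ be the uniform distribution function on $(0,2)$, and let $\psi(t)=\max\{0,\min(t,2-t)\}$. Given $P$, $\theta$, the data and $\widehat q$, the mean of AvgCov is
$$
\bar F=F_0(\widehat q)+\psi(\widehat q)V/|\mathcal T|.
$$
Consider the test that selects the second prior when $F_0(\widehat q)+\gamma\psi(\widehat q)/2<1-\alpha$. If the test errs and (12) holds, then $|\bar F-(1-\alpha)|\ge\gamma\psi(\widehat q)/2$. Moreover $\min(\bar F,1-\bar F)\le\psi(\widehat q)$, so this distance is at least $\alpha_0/2$ when $\psi(\widehat q)<\alpha_0/2$. In either case it is at least $\alpha_0\gamma/4$.

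Under one of the priors the test errs with probability at least $0.45$. With probability at least $0.35$ it errs while all the stated conditions hold. Conditional Jensen's inequality proves the claim.

In all the constructions below, $\rho_0=2\rho/3$ and
$$
p_{ij}=\rho_0(1+\epsilon u_iv_j),
$$
where $0\le\epsilon\le1/8$, $|u_i|\le1$, and the $v_j$ are independent uniform signs. These entries lie in $[\rho/2,\rho]$. If $u$ is a sign vector in which each sign occurs at least $m/3$ times, the columns of $P$ lie in the span of the two sign indicators. In that case (3) holds with $k=3$.

**Part (i), the term λ.** The first prior has $p_{ij}=\rho_0$ and $\theta_{ij}=1/2$, so $V=0$. For the second, take independent uniform signs $u_i$ and set
$$
\epsilon^2=c_0\lambda,\qquad\theta_{ij}=\frac1{2(1+\epsilon u_iv_j)},
$$
where $c_0$ is a small absolute constant. For large $m$, $P$ is admissible with probability close to one.

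The summands of $V$ are pairwise independent and bounded by ε in absolute value, with ε now denoting $\epsilon$. Each has mean $\epsilon^2/\{2(1-\epsilon^2)\}$. By Chebyshev's inequality,
$$
\mathbb P(V<mn\epsilon^2/4)\le\frac{16}{mn\epsilon^2}\le\frac{16}{c_0m}.
$$
Thus (12) holds with $\gamma=c_0\lambda/4$.

Given $(u,v)$, the likelihood ratio with respect to the first prior is $\prod_{i,j}(1+\epsilon u_iv_j\chi_{ij})$. Here $\chi_{ij}$ equals $0$, $2$ or $-\rho_0/(1-\rho_0)$ according as the outcome is low, high or missing. Under the first prior, $\mathbb E\chi_{ij}=0$ and $\mathbb E\chi_{ij}^2\le3\rho$. With an independent copy $(u',v')$, the second moment of the mixture likelihood ratio is at most
$$
\mathbb E\exp\{3\rho\epsilon^2\langle u,u'\rangle\langle v,v'\rangle\}\le\mathbb E\exp\{\tfrac92\rho^2\epsilon^4n\langle u,u'\rangle^2\}\le(1-9c_0^2)^{-1/2}.
$$
For small $c_0$ the total variation distance is at most $1/10$. The risk is therefore at least $c\lambda$.

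**Part (i), the term $\sqrt\lambda/m$.** We may assume $\lambda\le m^{-2}$, since otherwise the first term dominates. Keep $\epsilon^2=c_0\lambda$. Then $n\epsilon^2\ge c_0m$. For $i\ge2$, fix $u_i=(-1)^i$ and $\theta_{ij}=1/2$. In the first row set
$$
u_1=s,\qquad\theta_{1j}=\frac{1+v_j/2}{2(1+s\epsilon v_j)},
$$
with $s=1$ for the first prior and $s=-1$ for the second.

Now $V$ is a sum of $n$ independent terms bounded by $1/2$, each with mean $(\epsilon^2-s\epsilon/2)/\{2(1-\epsilon^2)\}$. This mean is at most $-\epsilon/8$ for $s=1$ and at least $\epsilon/4$ for $s=-1$. By Chebyshev's inequality, (12) holds with $\gamma=\epsilon/(8m)$, except with probability at most $16/(n\epsilon^2)$.

To compare the data laws, let $\mathsf h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. This quantity is subadditive over products, its square root bounds total variation, and
$$
\mathsf h^2\le\sum\frac{(\mu-\nu)^2}{\mu+\nu}\le2\mathsf h^2 . \tag{13}
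$$
The columns are i.i.d., and the observed values in rows $i\ge2$ are ancillary. Let $\nu_\pm$ be the law of the mask in those rows of one column, given $v_j=\pm1$. By (13) and subadditivity, $\mathsf h^2(\nu_+,\nu_-)\le Cm\rho\epsilon^2$.

Given $v_j=v$, the first entry of the column is low, high or missing with respective probabilities
$$
\rho_0(1/2+v/4),\qquad\rho_0(1/2-v/4+s\epsilon v),\qquad1-\rho_0(1+s\epsilon v).
$$
Each is at least $\rho_0/8$. Let $\mu_s(y,x)$ be the joint law of this outcome $y$ and the remaining mask $x$. Averaging over $v$ gives
$$
|\mu_1-\mu_{-1}|(y,x)\le\rho_0\epsilon\,|\nu_+-\nu_-|(x),\qquad(\mu_1+\mu_{-1})(y,x)\ge\frac{\rho_0}8(\nu_++\nu_-)(x).
$$
By (13),
$$
\mathsf h^2(\mu_1,\mu_{-1})\le C\rho\epsilon^2\,\mathsf h^2(\nu_+,\nu_-)\le Cm\rho^2\epsilon^4 .
$$
Over $n$ columns this is at most $Cc_0^2$. The risk is therefore at least $c\sqrt\lambda/m$, and (i) follows.

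**Part (ii).** Repeat the last construction with $u_i=0$ for $i\ge2$ and $\epsilon=1/8$. Then $P$ has rank at most two. Also $\nu_+=\nu_-$, so the two data laws coincide. Condition (12) holds with $\gamma=1/(64m)$.

**Part (iii).** Recall that $\Delta=\frac12\|\widehat\omega-\omega\|_1$. Both vectors are probability weights on the set $\mathcal B$ consisting of the calibration entries and one uniformly chosen unobserved entry, and $\omega_{ij}\propto(1-p_{ij})/p_{ij}$.

Fix any $X$, and take $u_i=1$ for all $i$ and $\epsilon^2=c_0/(\rho m)$. Then (3) holds with $k=1$. Given the mask, the split and the test entry, the $v_j$ are independent. Write $\varpi_j$ for the posterior probability that $v_j=1$. The mean of $|2\varpi_j-1|$ equals the total variation distance between the two possible laws of a column mask. This is at most $1/8$ for small $c_0$.

Call column $j$ *good* if $\varpi_j\in[1/4,3/4]$ and it contains at least $(1-q)\rho m/4$ calibration entries. By Markov's and Chebyshev's inequalities, each column is good with probability at least $1/4$ when $C_0$ is large.

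Draw $v'$ from the posterior, conditionally independently of $v$, and let $\omega'$ be the corresponding weights. For either choice of sign, a column is good and has $(v_j,v_j')=\pm(1,-1)$ with probability at least $3/64$. These events are independent across columns. Hence, with probability at least $1/2$, each of these two types of column contains a fraction at least $c(q)>0$ of $\mathcal B$.

The two possible odds have ratio $\varrho\in[1+2\epsilon,3]$. On the two types of column, $\omega/\omega'$ equals $t\varrho$ and $t/\varrho$, for a common normalizing factor $t>0$. One of these numbers differs from one by at least $\epsilon$, and every $\omega'_{ij}$ is at least $1/(3|\mathcal B|)$. Thus $\mathbb E\|\omega-\omega'\|_1\ge c\epsilon$. Finally, $(\widehat\omega,\omega)$ and $(\widehat\omega,\omega')$ have the same law, so the triangle inequality gives
$$
4\,\mathbb E[\Delta]\ge\mathbb E\|\omega-\omega'\|_1\ge c(\rho m)^{-1/2}. \qquad ∎
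$$
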